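# A SHORT CONVERGENCE PROOF FOR THE STEEPEST DESCENT METHOD FOR MATRIX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afanasjew, Eiermann, Ernst and Güttel bounded the asymptotic error of the Arnoldi approximation to $f(A)b$ with restart length one, for Hermitian $A$ and $f$ analytic near the spectral interval. We give a short, self-contained proof of their theorem, including the underlying result of Akaike that the Rayleigh quotients approach a two-cycle. The key observation is that the product of the moduli of the two extremal eigencomponents of the basis vectors never decreases, and that its relative growth bounds the deviation from two-periodicity. The error bounds then follow from one contour integral. We also show that, unless the method terminates in its first step, the bounds become equalities when stated in terms of the limit of the normalization constants.

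**Key words.** Matrix function, restarted Arnoldi method, steepest descent, Akaike's theorem, asymptotic convergence rate

**AMS subject classifications.** 65F10, 65F60, 30E10

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$ be Hermitian, let $b\in\mathbb C^n$ be nonzero, and let $f$ be analytic in a neighborhood of the spectral interval $J=[\lambda_{\min},\lambda_{\max}]$ of $A$. The restarted Arnoldi method [5] approximates $f(A)b$ with a fixed amount of vector storage. With restart length one, it generates unit vectors by the recurrence

$$
\sigma_{k+1}v_{k+1}=(A-\rho_kI)v_k,\qquad \rho_k=v_k^HAv_k,\qquad k=1,2,\dots, \tag{1.1}
$$

where $\sigma_1=\|b\|$, $v_1=b/\sigma_1$ and $\sigma_{k+1}=\|(A-\rho_kI)v_k\|$. All norms are Euclidean. The $k$-th approximation is

$$
f_k=\sigma_1V_kf(B_k)e_1, \tag{1.2}
$$

where $V_k=[v_1\ \cdots\ v_k]$ and $B_k$ is lower bidiagonal with diagonal $\rho_1,\dots,\rho_k$ and subdiagonal $\sigma_2,\dots,\sigma_k$. For $f(\lambda)=1/\lambda$ and positive definite $A$, this is classical steepest descent.

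A convergence analysis has two tasks:

1. Determine the limiting behavior of $\rho_k$ and $\sigma_k$.
2. Deduce from it the rate at which $f_k$ approaches $f(A)b$.

Afanasjew, Eiermann, Ernst and Güttel carried out both. Their main result [1, Theorem 5.3] bounds the error geometrically when $f$ has finite singularities, and superlinearly when $f$ is an exponential.

The first task has a long history. Akaike [2] proved in 1959 that the directions of steepest descent approach a two-cycle in the plane of the extremal eigenvectors. Other proofs appear in [1, 8, 10, 12]. Faber, Liesen and Tichý [7] simplified the proof that the two-cycle is approached, and recent work on longer restarts [4, 6] gives another route to the convergence of the Rayleigh quotients. The arguments in [1, 2, 4, 6, 7, 8] start from the monotonicity of $\sigma_k$ and go on to examine the possible accumulation points of the iteration.

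We follow a different monotone quantity, the product of the moduli of the two extremal eigencomponents of $v_k$. Two identities, each involving a single step of (1.1), then settle the first task in Section 3. No accumulation points have to be classified, and the extremal eigenvalues need no separate identification. Section 4 compares this argument with its predecessors.

For the second task, [1] uses Walsh's interpolation theory [14] and a separate analysis of interpolants of the exponential. We use instead a standard integral formula for the error, derived in Section 2. Two choices of contour give the main theorem in Section 5. Sections 2, 3 and 5 contain the whole proof, which needs only the spectral theorem and elementary complex analysis. In Section 6 we show that the resulting rates are exact.

## 2. The restarted process and its error

If $b$ is an eigenvector of $A$, the process stops with $f_1=f(A)b$. *From now on we assume that $b$ is not an eigenvector.*

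Let $\lambda_-<\lambda_+$ be the smallest and largest eigenvalues whose eigenspaces are not orthogonal to $b$, and let $z_-,z_+$ be the normalized projections of $b$ onto these eigenspaces. Under the hypothesis of [1, Theorem 3.3] we have $\lambda_-=\lambda_{\min}$ and $\lambda_+=\lambda_{\max}$, but we shall not need this. By (1.1),

$$
\sigma_{k+1}\,z_\pm^Hv_{k+1}=(\lambda_\pm-\rho_k)\,z_\pm^Hv_k. \tag{2.1}
$$

If both $z_\pm^Hv_k$ are nonzero, then $\lambda_-<\rho_k<\lambda_+$. Hence $\sigma_{k+1}>0$ and both $z_\pm^Hv_{k+1}$ are nonzero. By induction, the process never breaks down.

We write

$$
q_k(\zeta)=(\zeta-\rho_1)\cdots(\zeta-\rho_k),\qquad s_k=\sigma_1\sigma_2\cdots\sigma_{k+1},\qquad E_k=\|f(A)b-f_k\|.
$$

For a compact subset $K$ of an open set $\Omega\subset\mathbb C$, a *contour around $K$ in $\Omega$* is a piecewise smooth cycle in $\Omega\setminus K$ with winding number one about each point of $K$ and zero about each point outside $\Omega$. Such a contour always exists [13, Theorem 13.5].

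The following estimate comes from a well-known representation of the Arnoldi error; cf. [9, 11].

**Lemma 2.1.** *If $f$ is analytic in an open set $\Omega\supset J$ and $\Gamma$ is a contour around $J$ in $\Omega$, then*

$$
E_k\le s_k\,\frac{\operatorname{length}(\Gamma)}{2\pi\operatorname{dist}(\Gamma,J)}\,\max_{\zeta\in\Gamma}\left|\frac{f(\zeta)}{q_k(\zeta)}\right|. \tag{2.2}
$$

*Proof.* For $\zeta\in\Gamma$, forward substitution shows that $y=(\zeta I-B_k)^{-1}e_1$ has the entries

$$
y_j=\frac{\sigma_2\cdots\sigma_j}{q_j(\zeta)},\qquad j=1,\dots,k. \tag{2.3}
$$

By (1.1), $AV_k=V_kB_k+\sigma_{k+1}v_{k+1}e_k^T$. Thus $(\zeta I-A)V_ky=v_1-\sigma_{k+1}y_kv_{k+1}$, that is,

$$
(\zeta I-A)^{-1}b-\sigma_1V_k(\zeta I-B_k)^{-1}e_1=\frac{s_k}{q_k(\zeta)}(\zeta I-A)^{-1}v_{k+1}.
$$

Multiply by $f(\zeta)/(2\pi i)$ and integrate over $\Gamma$. The spectra of $A$ and $B_k$ lie in $J$, so the left-hand side becomes $f(A)b-f_k$. On the right, use $\|(\zeta I-A)^{-1}v_{k+1}\|\le1/\operatorname{dist}(\Gamma,J)$. $\square$

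## 3. Asymptotics of the Rayleigh quotients

The next theorem is Akaike's, in the form given in [1, Theorem 3.3].

**Theorem 3.1.** *There is a number $\theta\in(0,1)$ such that*

$$
\begin{aligned}
\rho_{2k-1}&\to\rho_1^*:=\theta\lambda_-+(1-\theta)\lambda_+,\\
\rho_{2k}&\to\rho_2^*:=(1-\theta)\lambda_-+\theta\lambda_+,\\
\sigma_k&\to\sigma^*:=\sqrt{\theta(1-\theta)}\,(\lambda_+-\lambda_-).
\end{aligned}
$$

*Proof.* Restrict $A$ to the invariant subspace generated by $b$. A shift and a positive scaling of $A$ leave the vectors $v_k$ unchanged, so we may assume that $\lambda_\pm=\pm1$. Then $I-A^2$ is positive semidefinite. Put

$$
\pi_k=|z_-^Hv_k|\,|z_+^Hv_k|\in(0,1],\qquad \varepsilon_k=\frac{v_k^H(I-A^2)v_k}{\sigma_{k+1}^2}\ge0 .
$$

Since $v_k^HA^2v_k=\rho_k^2+\sigma_{k+1}^2$, multiplying the two equations (2.1) gives

$$
\frac{\pi_{k+1}}{\pi_k}=\frac{1-\rho_k^2}{\sigma_{k+1}^2}=1+\varepsilon_k. \tag{3.1}
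$$

Hence $\pi_1(1+\varepsilon_1+\dots+\varepsilon_k)\le\pi_{k+1}\le1$, and $\sum_k\varepsilon_k<\infty$.

Next, (1.1) and $v_k^H(A-\rho_kI)v_k=0$ give

$$
\begin{aligned}
\sigma_{k+1}^2(\rho_{k+1}+\rho_k)&=v_k^H(A-\rho_kI)(A+\rho_kI)(A-\rho_kI)v_k\\
&=v_k^H(A^2-I)(A-\rho_kI)v_k .
\end{aligned}\tag{3.2}
$$

Every eigenvalue $\lambda$ satisfies $|(\lambda^2-1)(\lambda-\rho_k)|\le2(1-\lambda^2)$, so

$$
|\rho_{k+1}+\rho_k|\le2\varepsilon_k. \tag{3.3}
$$

The sequence $(-1)^k\rho_k$ therefore has summable increments and converges to some $\rho$. By (3.1), $\sigma_{k+1}^2\to1-\rho^2$.

Finally, $1\pm\rho_k=v_k^H(I\pm A)v_k\ge2|z_\pm^Hv_k|^2$. Thus $1-\rho_k^2\ge4\pi_k^2\ge4\pi_1^2$, and $|\rho|<1$. The assertion holds with $\theta=(1+\rho)/2$. $\square$

The convergence of the basis vectors [1, Lemma 3.6] is not needed below, but follows at once.

**Corollary 3.2.** *With $\theta$ as in Theorem 3.1,*

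$$
v_{2k-1}\to\sqrt\theta\,z_-+\sqrt{1-\theta}\,z_+,\qquad v_{2k}\to-\sqrt{1-\theta}\,z_-+\sqrt\theta\,z_+ .
$$

*Proof.* Keep the normalization above, in which the eigenvalues $\pm1$ of the restricted matrix are simple. Since $v_k^H(I-A^2)v_k\to0$, the components of $v_k$ at all other eigenvalues tend to zero. Hence $|z_\pm^Hv_k|^2-(1\pm\rho_k)/2\to0$. By (2.1), $z_+^Hv_k$ is positive and $z_-^Hv_k$ has the sign $(-1)^{k-1}$. $\square$

## 4. Relation to earlier arguments

In Akaike's setting, $\rho_k$ and $\sigma_{k+1}^2$ are the mean and variance of the spectral distribution of $v_k$. Undoing the normalization, the inequality $\varepsilon_k\ge0$ reads

$$
\sigma_{k+1}^2\le(\lambda_+-\rho_k)(\rho_k-\lambda_-),
$$

which is the variance bound of Bhatia and Davis [3]. Equation (3.1) says that the ratio of its two sides is exactly the growth factor of the bounded quantity $\pi_k$.

The proof in [1, Lemmas 3.4–3.6] has five steps. It shows that $\sigma_k$ is monotone, uses the case of equality to place each accumulation point in the span of two eigenvectors, excludes interior eigenvalues by contradiction, shows that only finitely many accumulation points remain, and deduces alternation. The simpler proof in [7, Theorem 4.3 of the arXiv version] uses the same monotonicity to show that the accumulation points of $v_{2k}$ form a connected finite set. That argument does not identify the two eigenvalues involved, as Theorem 3.1 requires. The proof in Section 3 uses none of these steps.

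Two ideas in the work on longer restarts are close to ours. First, [4, Lemma 2.1] and [6, Lemma 2.1] obtain convergence from summable increments, an approach that [4] traces to Zhuk. For restart length one, their estimate becomes

$$
|\rho_{k+2}-\rho_k|\le C(\sigma_{k+2}^2-\sigma_{k+1}^2).
$$

It is derived by comparing the spectral distributions two steps apart, and a further argument is needed to relate the limits to $\lambda_\pm$. The one-step estimate (3.3) gives convergence and this relation together.

Second, [4, Lemma 2.2] and [6, Lemma 5.1] use linear combinations of logarithms of spectral weights. These are shown to be eventually monotone by expanding about limit polynomials already known to exist. Our $\log\pi_k$ is also such a combination, but it is monotone from the first step and is used to prove that the limits exist. Its use through (3.1) and (3.2) is the contribution of this note; we have not found it in earlier work.

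## 5. Convergence of the approximations

Let $q^*(\zeta)=(\zeta-\rho_1^*)(\zeta-\rho_2^*)$, and denote the interiors of the lemniscates with foci $\rho_1^*,\rho_2^*$ by

$$
D_\delta=\{\zeta\in\mathbb C:|q^*(\zeta)|<\delta^2\},\qquad\delta>0.
$$

As in [1], put

$$
\delta_A=\max_{\lambda\in\Lambda(A)}|q^*(\lambda)|^{1/2},\qquad
\delta_f=\sup\{\delta: f\text{ continues analytically to }D_\delta\},
$$

where $\Lambda(A)$ is the spectrum of $A$. A continuation here means an analytic function on $D_\delta$ that agrees with $f$ near both foci. Thus $0<\delta_f\le\infty$, and $\delta_f$ is finite if $f$ has finite singularities. We use the convention $1/\infty=0$. Theorem 3.1 gives

$$
s_k^{1/k}\to\sigma^*=|q^*(\lambda_\pm)|^{1/2}\le\delta_A. \tag{5.1}
$$

A continuation to $D_\delta$ is automatically consistent with $f$ near $J$. To see this, let $U\supset J$ be an open rectangle with sides parallel to the axes, on which $f$ is analytic. From any point of $U$ we can move vertically to the real axis, and then to the nearest focus, without leaving $U$ or increasing $|q^*|$. Each component of $U\cap D_\delta$ therefore contains a focus. By the identity theorem, $f$ and its continuation define one analytic function on $U\cup D_\delta$.

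We can now prove the main result [1, Theorem 5.3].

**Theorem 5.1.** *Let $A$ be Hermitian, let $b\ne0$ not be an eigenvector of $A$, and let $f$ be analytic in a neighborhood of $[\lambda_{\min},\lambda_{\max}]$. Then*

$$
\limsup_{k\to\infty}\|f(A)b-f_k\|^{1/k}\le\frac{\sigma^*}{\delta_f}\le\frac{\delta_A}{\delta_f}. \tag{5.2}
$$

*If $f(\lambda)=\exp(\tau\lambda)$ with $\tau\in\mathbb C\setminus\{0\}$, then*

$$
\limsup_{k\to\infty}\Big[k\,\|f(A)b-f_k\|^{1/k}\Big]\le\sigma^*|\tau|e\le\delta_A|\tau|e. \tag{5.3}
$$

*Proof.* Let $0<\delta<\delta_f$. Then $f$ is analytic in an open set containing the compact set $J\cup\{|q^*|\le\delta^2\}$. Let $\Gamma$ be a contour around this compact set, so that $\min_\Gamma|q^*|>\delta^2$.

By Theorem 3.1, $|(\zeta-\rho_{2j-1})(\zeta-\rho_{2j})|\ge\delta^2$ on $\Gamma$ for all large $j$. Each single factor has modulus at least $\operatorname{dist}(\Gamma,J)>0$. Hence there is a constant $c>0$ with

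$$
|q_k(\zeta)|\ge c\,\delta^k\qquad(\zeta\in\Gamma,\ k\ge1). \tag{5.4}
$$

Now (2.2) and (5.1) give $\limsup E_k^{1/k}\le\sigma^*/\delta$. Letting $\delta\to\delta_f$ proves (5.2).

For the exponential, take the circle $|\zeta|=\|A\|+k/|\tau|$ as $\Gamma$. Its distance from $J$ is at least $k/|\tau|$. On it, $|q_k|\ge(k/|\tau|)^k$ and $|f|\le e^{|\tau|\|A\|+k}$. So (2.2) yields

$$
E_k\le s_k\Big(1+\frac{|\tau|\,\|A\|}{k}\Big)e^{|\tau|\|A\|}\Big(\frac{e|\tau|}{k}\Big)^k .
$$

Taking $k$-th roots and using (5.1) proves (5.3). $\square$

The number $\sigma^*$ equals the lemniscate parameter called $\delta^*$ in [1, Section 5], where it is obtained from a further analysis of the interior eigencomponents. Here it enters directly through the factor $s_k$.

## 6. Exactness of the rates

This section is not needed for Theorem 5.1. It supplies matching lower bounds by the classical argument for Newton series; cf. [14, Chapter III].

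**Theorem 6.1.** *Under the assumptions of Theorem 5.1, the first inequality in each of (5.2) and (5.3) is an equality.*

*Proof.* Take $\delta<\delta_f$ and $\Gamma$ as in (5.4). Put $q_0=1$, and let

$$
c_k=\frac1{2\pi i}\int_\Gamma\frac{f(\zeta)}{q_{k+1}(\zeta)}\,d\zeta
$$

be the divided difference of $f$ at $\rho_1,\dots,\rho_{k+1}$. By (1.2) and (2.3), $f_{k+1}-f_k=s_kc_kv_{k+1}$, so

$$
s_k|c_k|\le E_k+E_{k+1}. \tag{6.1}
$$

Pairing the factors of $q_k$ as before shows that $|q_k|=O(\eta^k)$ uniformly on compact subsets of $D_\eta$, for every $\eta>0$. For $\lambda\in D_\delta$, multiply the telescoping identity

$$
\frac1{\zeta-\lambda}=\sum_{j=0}^{k-1}\frac{q_j(\lambda)}{q_{j+1}(\zeta)}+\frac{q_k(\lambda)}{q_k(\zeta)(\zeta-\lambda)}
$$

by $f(\zeta)/(2\pi i)$ and integrate over $\Gamma$. Since $\lambda\in D_\eta$ for some $\eta<\delta$, the remainder tends to zero by (5.4). Therefore

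$$
f(\lambda)=\sum_{j=0}^\infty c_jq_j(\lambda)\qquad(\lambda\in D_\delta,\ \delta<\delta_f). \tag{6.2}
$$

Suppose that $\limsup E_k^{1/k}<\sigma^*/\delta_f$, which forces $\delta_f<\infty$. By (5.1) and (6.1), $c_k=O(\eta^{-k})$ for some $\eta>\delta_f$. The series (6.2) then converges locally uniformly in $D_\eta$ and continues $f$ to that set. This contradicts the definition of $\delta_f$.

Now let $f(\lambda)=\exp(\tau\lambda)$, so that (6.2) holds in all of $\mathbb C$. Suppose that $\limsup kE_k^{1/k}<\sigma^*|\tau|e$. By (5.1), (6.1) and Stirling's formula, $|c_k|\le Ct^k/k!$ for some $C$ and some $0<t<|\tau|$. Then (6.2) gives

$$
|e^{\tau\lambda}|\le Ce^{t(|\lambda|+\|A\|)}\qquad(\lambda\in\mathbb C),
$$

which fails for $\lambda=x\bar\tau$ as $x\to+\infty$. $\square$

In particular, $f_k\to f(A)b$ if $\sigma^*<\delta_f$, and the errors are unbounded if $\sigma^*>\delta_f$. This is the convergence criterion of [1, Theorem 5.4], except in the borderline case $\sigma^*=\delta_f$. That theorem excludes convergence in the borderline case, but both outcomes occur.

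For example, take $A=\operatorname{diag}(-1,1)$ and $b=[1,1]^T$. Then $\rho_k=0$ for all $k$ and $\sigma^*=1$, and $f_k$ is obtained by evaluating a Taylor polynomial of $f$ at $A$ and applying it to $b$. Both $(1+\lambda^2)^{1/2}$ and $(1+\lambda^2)^{-1}$ have $\delta_f=1$. The method converges for the first, whose Taylor coefficients are absolutely summable, and diverges for the second. This exception does not affect [1, Theorem 5.3].

## 7. Conclusion

For Hermitian matrices and restart length one, the asymptotic two-cycle follows from the two identities (3.1) and (3.2). The first makes the spectral weight at interior eigenvalues summable, and the second bounds the deviation from two-periodicity by that weight. One contour integral then gives both error bounds of [1]. The argument does not provide a formula for $\theta$ in terms of $A$ and $b$, and we make no claim about longer restarts.
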